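\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\title{Sampled-data output feedback for heat equations: triple exponential decay and uniform bounds on the feedback law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We stabilize an unstable heat equation with a bounded potential by the static output feedback scheme of Lin, Liu and Wang, with sampling period $2T$. Their bound on the feedback law grows exponentially with the decay rate $\gamma$, and the norm of their law blows up as $T\to0$. We show that each of these two effects can be avoided. For each $T$, one law of norm at most $e^{C(1+1/T)+|\lambda_1|T/4}$, where $\lambda_1<0$ is the first eigenvalue, makes all solutions decay at least like $\exp(-\exp(2^{t/(4T)}))$. For each $\gamma$, one finite rank law gives the rate $\gamma$ for all small $T$. Both results hold in every dimension, for arbitrary open control and observation regions. We also prove lower bounds for all bounded linear laws. The factor $e^{|\lambda_1|T/4}$ is always necessary. The above triple exponential order of decay is the fastest possible if neither region is dense. If the regions are a positive distance apart, the rate $\gamma$ requires a norm of at least $c\exp(c\min\{1/T,\gamma/\ln(e+\gamma)\})$.
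\end{abstract}

\section{Introduction}

The system studied here is a heat equation with a potential. Fix a bounded connected open set $\Omega\subset\mathbb R^d$, $d\ge1$, of class $C^2$, and a real function $V\in L^\infty(\Omega)$. The control acts on a nonempty open set $\omega\subset\Omega$, and the state is measured on a nonempty open set $\omega_1\subset\Omega$. With $A=\Delta-V$ on $H^2(\Omega)\cap H^1_0(\Omega)$, the equation reads
\begin{equation}
y'(t)-Ay(t)=\chi_\omega u(t),\quad t>0,\qquad y(0)\in L^2(\Omega).
\end{equation}
The smallest eigenvalue of $-A$ is supposed to be negative, so the free equation has growing solutions.

\subsection{Notations}

The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a set $E$, $\chi_E$ is its characteristic function, $\|v\|_E=\|\chi_Ev\|$, and $L^2(E)$ is regarded as a subspace of $L^2(\Omega)$. We use $\|\cdot\|_1$ for the trace norm, and $|\cdot|$ for the Euclidean norm and the induced matrix norm. Unless we say otherwise, $C$ and $c$ are positive constants which depend only on $\Omega,V,\omega,\omega_1$ and may change from line to line.

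Put $L=-A$ and $\gamma_0=\|V\|_{L^\infty(\Omega)}$. The eigenvalues of $L$ are $-\gamma_0<\lambda_1<\lambda_2\le\cdots$, with orthonormal eigenfunctions $\xi_j$. For $\mu\ge1$, let $P_\mu$ be the orthogonal projection onto $\mathrm{span}\{\xi_j:\lambda_j+\gamma_0\le\mu^2\}$, and let $Q_\mu=I-P_\mu$. By Weyl's law, $P_\mu$ has rank at most $C\mu^d$. By \cite[Theorem 2.1 (ii)]{PWX}, each nonempty open $U\subset\Omega$ has a constant $C_U>0$ such that
\begin{equation}\label{spec}
\|P_\mu v\|\le e^{C_U\mu}\|P_\mu v\|_U\qquad(\mu\ge1,\ v\in L^2(\Omega)).
\end{equation}
We also use the following consequence of the Hahn--Banach separation theorem. If $\mathcal T$ is a bounded operator between Hilbert spaces and
\begin{equation}\label{dual}
|\langle z_0,z\rangle|\le\delta\|z\|+J\|\mathcal T^*z\|\quad\text{for all }z,
\end{equation}
then some $f$ satisfies $\|f\|\le J$ and $\|\mathcal Tf-z_0\|\le\delta$.

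\subsection{Aims, previous works and motivations}

\noindent{\bf Aims.} A \emph{feedback law} is a bounded linear operator $F:L^2(\omega_1)\to L^2(\omega)$. We identify it with the operator $F=\chi_\omega F\chi_{\omega_1}$ on $L^2(\Omega)$. Given $T>0$, we consider the closed-loop equation of Lin, Liu and Wang \cite{LLW}:
\begin{equation}\label{loop}
y'(t)-Ay(t)=\sum_{n=0}^\infty\chi_{[(2n+1)T,(2n+\frac32)T)}(t)\,Fy(t_n),\qquad t_n=\big(2n+\tfrac34\big)T.
\end{equation}
We say that $F$ \emph{gives the rate} $\gamma>0$ if there is $M$ such that $\|y(t)\|\le Me^{-\gamma t}\|y(0)\|$ for all solutions and all $t\ge0$. Set
\[
\mathcal N(T,\gamma)=\inf\{\|F\|: F\text{ gives the rate }\gamma\text{ in (\ref{loop})}\}.
\]
Our first aim is to find how fast one law can make (\ref{loop}) decay. The second is to estimate $\mathcal N(T,\gamma)$ from both sides.

\medskip
\noindent{\bf Some previous works.} The closest result is \cite[Theorems 4.1 and 4.2]{LLW}. For each pair $(T,\gamma)$ it provides a law which gives the rate $\gamma$, and it shows that
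\begin{equation}\label{old}
\mathcal N(T,\gamma)\le e^{C(1+1/T)+\gamma_0T/4}\,e^{C(1+1/T)\gamma}.
\end{equation}
The norm of that particular law is at least of order $1/T$ as $T\to0$, and at least of order $e^{|\lambda_1|T/4}$ as $T\to\infty$. Its design builds on the impulse output feedback of Phung, Wang and Xu \cite{PWX}, whose norm bound is also exponential in $\gamma$.

More is known when the whole state is measured. Sampled state feedback is treated in \cite{KK,Liu,LWY}. In continuous time, Xiang \cite{X} obtained the rate $\gamma$ for the heat equation at the cost $e^{C\sqrt\gamma}$; see also \cite{XXZ}. Time-varying state feedback can even stabilize in finite time \cite{CN,X}. Output feedback designs commonly use a dynamic observer \cite{GM,KF}, or else place a sensor at each actuator \cite[Section 7]{KMR}.

\medskip
\noindent{\bf Motivations.} The law in (\ref{loop}) sees only the latest sample, it does not change with time, and $\omega_1$ may be far from $\omega$. The results just listed therefore do not tell whether the growth in (\ref{old}) is necessary. The authors of \cite{LLW} regard the blow-up as $T\to0$ as a possible weakness of their design. Their lower bounds concern that design only. We wish to know which limitations belong to the scheme (\ref{loop}) itself.

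\subsection{Main results}

Section 4 contains the formal statements. They can be summarized as follows.

(i) For each $T>0$ there is a compact law $F_T$ such that
\[
\|F_T\|\le e^{C(1+1/T)+|\lambda_1|T/4},\qquad
\|y(t)\|\le e^{C(T+1/T)}\exp\big(-\exp(2^{t/(4T)})\big)\|y(0)\|.
\]

(ii) For each $\gamma>0$ there is a finite rank law, independent of $T$, which gives the rate $\gamma$ for all $T\le c(1+\gamma)^{-d-2}$. Its norm is at most $e^{C(1+\gamma)^\kappa}$, where $\kappa$ depends only on $d$. Together with (i), this yields, for all $T,\gamma>0$,
\begin{equation}\label{up}
\mathcal N(T,\gamma)\le Ce^{|\lambda_1|T/4}\exp\big(C\min\{1/T,\gamma^\kappa\}\big).
\end{equation}

(iii) One always has $\mathcal N(T,\gamma)\ge ce^{|\lambda_1|T/4}$. If $\dist(\omega,\omega_1)>0$, then
\begin{equation}\label{low}
\mathcal N(T,\gamma)\ge ce^{|\lambda_1|T/4}\exp\big(c\min\{1/T,\gamma/\ln(e+\gamma)\}\big).
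\end{equation}

(iv) If neither $\omega$ nor $\omega_1$ is dense in $\Omega$, then no law allows $2^{t/(4T)}$ in (i) to be replaced by a function of strictly larger order.

We add some comments.
\begin{itemize}
\item Compared with (\ref{old}), the bound in (i) contains no $\gamma$, and $\gamma_0$ is replaced by the smaller number $|\lambda_1|$. By (iii), this exponent is exact.
\item For fixed $\gamma$, the ratio $\mathcal N(T,\gamma)/e^{|\lambda_1|T/4}$ stays between two positive constants for all $T\in(0,\infty)$. In particular there is no blow-up as $T\to0$.
\item For separated regions and small $T$, $\ln\sup_\gamma\mathcal N(T,\gamma)$ has the exact order $1/T$. For such regions, (\ref{low}) also rules out a bound $Ce^{C\sqrt\gamma}$ uniform in $T\le1$.
\item We do not close the gap between $\gamma/\ln(e+\gamma)$ in (\ref{low}) and $\gamma^\kappa$ in (\ref{up}).
\item Localized controls and sensors always involve high frequencies, which we call their \emph{spillovers}. In \cite{LLW,PWX}, dissipation over one period absorbs them. For (i) we make the control and sensor spillovers exactly orthogonal in a weighted inner product. For (ii) we make their interaction small in $L^1$ in time.
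\item Several tools are borrowed. The modal form of the laws is from \cite{PWX,LLW}, growing frequency blocks are from \cite{LR}, and the localization of spectral multipliers by the wave equation is from \cite{CGT}. Orthogonality conditions of a related kind occur in finite-dimensional pole assignment \cite{Ki}. We also use weighted Gramians as in \cite{Ko}, and we derive Runge approximation from unique continuation as in \cite{RS}. For a small-gain treatment of spillover, see \cite{GM}.
\end{itemize}

\subsection{Plan of this paper}

Sections 2 and 3 construct the controls and sensors needed for (i) and (ii), respectively. Section 4 assembles the two laws and proves the lower bounds.

\section{Controls and sensors with orthogonal spillovers}

In this section $T>0$ is fixed and $\tau=\min\{1,T\}$. Define
\begin{equation}\label{gp}
g(\lambda)=\int_{5T/4}^{7T/4}e^{-s\lambda}ds,\qquad
p(\lambda)=\frac{e^{-2T\lambda}}{g(\lambda)}=\Big(\int_{T/4}^{3T/4}e^{s\lambda}ds\Big)^{-1},
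\end{equation}
and put $G=g(L)$, $D=p(L)$. Both operators are bounded and self-adjoint. The goal of the section is the next theorem.

\begin{theorem}\label{th2}
There are $b_0,K_1\ge1$, independent of $T$, with the following property. For $b\ge b_0$, let
\[
\mu_k=b^{1+2^k}/\tau\ \ (k\ge0),\qquad \Pi_0=P_{\mu_0},\qquad \Pi_k=P_{\mu_k}-P_{\mu_{k-1}}\ \ (k\ge1).
\]
Then there are operators $\Phi_k=\chi_\omega\Phi_k\Pi_k$ and $\Psi_k=\chi_{\omega_1}\Psi_k\Pi_k$, of norm at most $e^{K_1\mu_k}$, such that $\widehat\Phi_k=\Phi_k-\Pi_k$ and $\widehat\Psi_k=\Psi_k-\Pi_k$ satisfy
\begin{equation}\label{orth}
P_{\mu_k}\widehat\Phi_k=P_{\mu_k}\widehat\Psi_k=0,\qquad \widehat\Psi_k^*\,G\,\widehat\Phi_j=0\qquad(j,k\ge0).
\end{equation}
\end{theorem}

Shrinking the regions only strengthens the theorem. So we assume in this section that neither is dense in $\Omega$. Let $\mathcal U=\{\omega,\omega_1,\Omega\setminus\overline\omega,\Omega\setminus\overline{\omega_1}\}$. Choose $\delta\in(0,1]$ so that each $U\in\mathcal U$ contains a ball $B(x_U,2\delta)$. Let $C_0$ be a constant in (\ref{spec}) for all four balls $B(x_U,\delta)$. Put
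\[
K=\max\{C_0+3,\,6/\delta\},\qquad \mu_*=4K/\tau.
\]
For $\mu\ge1$, define two cones:
\begin{align*}
\mathcal C(\mu)&=\{v\in L^2(\Omega):\|Q_\nu v\|\le e^{-K\nu}\|v\|\text{ for all }\nu\ge\mu\},\\
\mathcal L(\mu)&=\{v\in L^2(\Omega):\|P_\mu v\|\ge e^{-\mu}\|v\|\}.
\end{align*}
Both increase with $\mu$, and $\mathcal C(\mu)\subset\mathcal L(\mu)$. We need three lemmas, which are proved after the theorem.

\begin{lemma}\label{l21}
Let $U\in\mathcal U$ and $n\ge\mu\ge1$. If $v\in\mathcal C(\mu)$ and $w\in L^2(\Omega)$ agree on $U$, then
\begin{equation}\label{loc}
\|v\|\le e^{K\mu}\big(\|P_{Kn}w\|+e^{-n}\|w\|\big).
\end{equation}
In particular, $\|v\|\le e^{K\mu}\|v\|_U$.
\end{lemma}

\begin{lemma}\label{l22}
Let $\mu\ge\mu_*$, $w\in\mathcal L(\mu)$ and $m\in\{g,p\}$. Then $m(L)w\in\mathcal C(2\mu)$ and $\|m(L)w\|\ge m(\mu^2)e^{-\mu}\|w\|$.
\end{lemma}

\begin{lemma}\label{l23}
Let $\mu\ge\mu_*$, $U\in\{\omega,\omega_1\}$ and $v_1,v_2\in\mathcal C(\mu)$. Then $G(v_1+\chi_Uv_2)\in\mathcal C(6K^2\mu)$.
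\end{lemma}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $b_0=(6K^2)^2$ and $K_1=Kb_0$. Let $X_k=\Ran P_{\mu_k}$, so that $GX_k=X_k$. Starting from $Z_{-1}=\{0\}$, define the finite-dimensional spaces
\[
W_k=X_k+G\chi_{\omega_1}Z_{k-1},\qquad Z_k=X_k+G\chi_\omega W_k\qquad(k\ge0).
\]
By induction, both sequences increase. We have $X_k\subset\mathcal C(\mu_k)$, $\mu_0\ge\mu_*$ and $\mu_k\ge b_0\mu_{k-1}$. Hence a second induction, based on Lemma \ref{l23}, gives
\[
W_k\subset\mathcal C(6K^2\mu_k),\qquad Z_k\subset\mathcal C(b_0\mu_k).
\]
By Lemma \ref{l21}, $\|v\|\le e^{K_1\mu_k}\|v\|_\omega$ on $W_k$. So for each $x\in L^2(\Omega)$ there is a unique $v\in W_k$ with $\chi_\omega v-\Pi_kx\perp W_k$. Set $\Phi_kx=\chi_\omega v$. Then
\[
\|\Phi_kx\|^2=\langle\Pi_kx,v\rangle\le e^{K_1\mu_k}\|x\|\,\|\Phi_kx\|.
\]
Define $\Psi_k$ in the same way from $\omega_1$ and $Z_k$. The norm bounds follow, and
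\[
\Ran\widehat\Phi_k\perp W_k,\qquad \Ran\widehat\Psi_k\perp Z_k.
\]
Since $X_k\subset W_k\cap Z_k$, the first part of (\ref{orth}) holds. If $j\le k$, then $G\Ran\widehat\Phi_j\subset Z_j\subset Z_k$. If $j>k$, then $G\Ran\widehat\Psi_k\subset W_{k+1}\subset W_j$. In both cases $\widehat\Psi_k^*G\widehat\Phi_j=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l21}]
Let $m=\lceil n\rceil\le2n$ and
\[
\psi(s)=\Big(\frac{\sin(\delta s/m)}{\delta s/m}\Big)^m,\qquad \mathcal M=\psi\big(\sqrt{L+\gamma_0}\big).
\]
Then $|\psi|\le1$. For $s\ge Kn$ we have $s\ge em/\delta$, so $|\psi(s)|\le e^{-n}$. Since $\sin x\ge xe^{-x}$ on $[0,1]$, we also have $\psi\ge e^{-\mu}$ on $[0,\mu]$.

The function $\psi$ is the Fourier transform of an even probability measure on $[-\delta,\delta]$. Thus $\mathcal M$ is an average of the wave propagators $\cos(t\sqrt{L+\gamma_0})$ with $|t|\le\delta$. These have propagation speed one, so $\mathcal Mv=\mathcal Mw$ on $B=B(x_U,\delta)$. Using (\ref{spec}) and $\|P_\mu v\|\ge\|v\|/2$, we obtain
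\begin{align*}
\|P_{Kn}w\|+e^{-n}\|w\|\ge\|\mathcal Mw\|_B&\ge\|\mathcal MP_\mu v\|_B-\|Q_\mu v\|\\
&\ge\big(\tfrac12e^{-(C_0+1)\mu}-e^{-K\mu}\big)\|v\|\ge e^{-K\mu}\|v\|.
\end{align*}
For the last assertion, take $w=\chi_Uv$ and let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l22}]
By (\ref{gp}), $0<m(\lambda')\le e^{-T(\lambda'-\lambda)/4}m(\lambda)$ for $\lambda'\ge\lambda$. Hence $\|m(L)w\|\ge m(\mu^2-\gamma_0)e^{-\mu}\|w\|$, which implies the lower bound. For $\nu\ge2\mu$,
\[
\|Q_\nu m(L)w\|\le m(\nu^2-\gamma_0)\|w\|\le e^{-3T\nu^2/16+\nu/2}\|m(L)w\|.
\]
Since $T\nu\ge8K$, the exponent is at most $-K\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l23}]
Put $w=v_1+\chi_Uv_2$, $n=3K\mu$ and $a=\|P_{Kn}w\|+e^{-n}\|w\|$. We have $w=v_1$ on $\Omega\setminus\overline U$, and $w-v_1=v_2$ on $U$. So (\ref{loc}) gives
\[
\|v_1\|\le e^{K\mu}a,\qquad\|v_2\|\le e^{K\mu}(a+2\|v_1\|).
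\]
Therefore $\|w\|\le4e^{2K\mu}a$. As $4e^{2K\mu-n}\le1/2$, it follows that
\[
\|w\|\le8e^{2K\mu}\|P_{Kn}w\|\le e^{Kn}\|P_{Kn}w\|.
\]
Thus $w\in\mathcal L(3K^2\mu)$, and Lemma \ref{l22} applies.
\end{proof}

\section{Controls and sensors with weakly interacting spillovers}

No sampling period appears in this section. Fix $\gamma\ge1+\gamma_0$. Let $P$ be the orthogonal projection onto $X=\mathrm{span}\{\xi_j:\lambda_j\le4\gamma\}$, and put
\[
Q=I-P,\qquad N=\dim X,\qquad\beta=2\sum_{j=1}^N(5\gamma-\lambda_j).
\]
Then $10\gamma\le\beta\le12\gamma N\le C\gamma^{1+d/2}$.

\begin{theorem}\label{th3}
There are $f_1,\dots,f_N\in L^2(\omega)$ and $h_1,\dots,h_N\in L^2(\omega_1)$ with the following properties.

(i) Their norms are at most $e^{C\gamma^\kappa}$, where $\kappa=\kappa(d)\ge d+2$. The vectors $e_j=Pf_j$ form a basis of $X$, and $|x|\le\|\sum_jx_je_j\|$ for $x\in\mathbb R^N$.

(ii) Let $\mathbf L$ be the matrix of $L|_X$ in this basis, and let $\mathbf H_{ij}=\langle e_j,h_i\rangle$. Then $\mathbf H$ is symmetric and positive semidefinite, and
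\[
\mathbf L+\mathbf L^{\top}=10\gamma I-\mathbf H,\qquad|\mathbf H|\le\beta,\qquad|\mathbf L|\le2\beta.
\]

(iii) The matrix $\mathbf k(t)_{ij}=\langle e^{-tL}Qf_j,h_i\rangle$ satisfies
\[
\int_0^\infty e^{\gamma t}|\mathbf k(t)|\,dt\le\frac1{144\beta}.
\]
\end{theorem}

\subsection{Propagation of smallness and approximation}

After shrinking, we may suppose that $\omega$ and $\omega_1$ are balls whose closures are disjoint and lie in $\Omega$. We choose a point $x_0$ and a number $r_0\in(0,1/8]$ with $r_0^2\gamma_0\le1$, as follows. If $d\ge2$, we require $B(x_0,10r_0)\subset\omega_1$. If $d=1$, let $x_0$ be the endpoint of $\Omega$ such that $\omega_1$ lies between $\omega$ and $x_0$, and require $B(x_0,10r_0)\cap\omega_1=\emptyset$. Write $O_\rho=\Omega\cap B(x_0,\rho)$. In both cases $\Omega\setminus\overline{O_{r_0}}$ is connected and contains $\omega$.

For a closed set $\Sigma\subset\overline\Omega$, a \emph{$\Sigma$-solution} is a mild solution on $[0,1]$ of $u'+Lu=\chi_\Sigma a$, with $a\in L^2(0,1;L^2(\Omega))$ and $\max_t\|u(t)\|\le1$.

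\begin{lemma}\label{l31}
(a) Let $U$ be nonempty and open, and let $E$ be measurable with $\dist(E,\Sigma)>0$. Suppose that both lie in the same component of $\Omega\setminus\Sigma$. Then there are $\Lambda\ge1$ and $\theta\in(0,1)$ such that every $\Sigma$-solution satisfies
\begin{equation}\label{hold}
\|u(1)\|_E\le\Lambda\|u(1)\|_U^\theta.
\end{equation}

(b) There is $\sigma=\sigma(d)>0$ such that, for $\rho,\varepsilon,r\in(0,r_0]$, every $\Sigma$-solution satisfies
\begin{align}
\|u(1)\|_{\Omega\setminus O_{\rho+\varepsilon}}&\le C\varepsilon^{-d}\|u(1)\|_\omega^{c\varepsilon^\sigma}&&\text{if }\Sigma=\overline{O_\rho},\label{in}\\
\|u(1)\|&\le C\|u(1)\|_{O_r}^{cr^\sigma}&&\text{if }\Sigma=\emptyset.\label{out}
\end{align}
\end{lemma}

\begin{proof}
We use the two-sphere one-cylinder inequality \cite[Theorem 2]{EFV}. Let $\mathbf a(x)$ be symmetric, uniformly elliptic and Lipschitz. Suppose that $|\partial_tv-\mathrm{div}(\mathbf a\nabla v)|\le M(|v|+|\nabla v|)$ in $\mathcal Z=B(0,4)\times[-16,0]$. Then
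\begin{equation}\label{efv}
\|v(0)\|_{L^2(B(0,1))}\le C'\|v(0)\|_{L^2(B(0,1/4))}^{\theta'}\|v\|_{L^2(\mathcal Z)}^{1-\theta'},
\end{equation}
where $C'$ and $\theta'\in(0,1)$ depend only on $d$, $M$ and the bounds on $\mathbf a$. By parabolic scaling, every $\Sigma$-solution satisfies
\begin{equation}\label{ball}
\|u(1)\|_{B(x,R)}\le C_d\|u(1)\|_{B(x,R/4)}^{\theta_d}\quad\text{if }R\le r_0,\ B(x,4R)\subset\Omega\setminus\Sigma,
\end{equation}
with $C_d\ge1$ and $\theta_d\in(0,1)$ depending only on $d$. Since $\|u(1)\|\le1$, exponents in such estimates may always be decreased.

(a) Chains of balls and (\ref{ball}) give (\ref{hold}) for every compact subset of the component. By compactness, it remains to treat a neighborhood of a point of $\overline E\cap\partial\Omega$.

We use the standard reflection argument (see \cite{AE}). Write $\Omega$ locally as $\{x_d>\phi(x')\}$, with the given point at $0$. Let $\mathbf n(x')$ be the inward unit normal and $\zeta_s$ a mollifier at scale $s$. Since $\mathbf n$ is $C^1$, the map
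\[
(x',x_d)\mapsto(x',\phi(x'))+x_d\,(\zeta_{x_d}*\mathbf n)(x'),\qquad x_d\ge0,
\]
is a $C^{1,1}$ chart near $0$. In this chart the metric is Lipschitz, and its $(i,d)$ entries with $i<d$ vanish on $\{x_d=0\}$. The reflected metric is therefore Lipschitz. So the odd extension of $u$ satisfies, near $0$, a differential inequality of the kind required for (\ref{efv}).

Apply (\ref{efv}) to balls of radii $R/4$, $R$, $4R$ centered at $(0,R/2)$, with $R$ small. The first corresponds to a relatively compact subset of the component. The second is a neighborhood of $0$. This proves (a).

(b) For $x\in\Omega$ with $s=|x-x_0|-\rho\in(0,4r_0]$, let $B_x=B(x,s/4)$. The concentric ball of radius $s$ lies in $\Omega\setminus\Sigma$. Suppose that $x,\tilde x$ are two such points on the same ray from $x_0$, with $|\tilde s-s|\le s/8$. Then $B(\tilde x,\tilde s/16)\subset B_x$, so
\[
\|u(1)\|_{B_{\tilde x}}\le C_d\|u(1)\|_{B_x}^{\theta_d}.
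\]
At most $1+9\ln(1/\varepsilon)$ such steps join $s=4r_0$ and any $s\in[\varepsilon,4r_0]$, in either direction. The resulting constant is at most $C_d^{1/(1-\theta_d)}$. The resulting exponent is at least $\theta_d\varepsilon^\sigma$, where $\sigma=9\ln(1/\theta_d)$.

The balls with $s=4r_0$ lie in $E=\Omega\setminus O_{2r_0}$. To this set we apply (a) with the fixed sets $\overline{O_{r_0}}$ and $\omega$. The remaining set $O_{2r_0}\setminus O_{\rho+\varepsilon}$ is covered by $C\varepsilon^{-d}$ balls $B_x$ with $s\ge\varepsilon$. This gives (\ref{in}).

For (\ref{out}), take $\rho=0$ and move along a fixed ray from $s=r/2$ to $s=4r_0$. The first ball lies in $O_r$. Apply (a) with $U$ the last ball and $E=\Omega$.
\end{proof}

\begin{lemma}\label{l32}
Let $U\in\{\omega,\omega_1\}$. Suppose that (\ref{hold}) holds for all $\Sigma$-solutions, with some $\Lambda\ge1$ and $\theta\in(0,1)$. Then for $\tilde f\in L^2(E)$ and $\eta\in(0,1)$ there is $f\in L^2(U)$ such that $Pf=P\tilde f$ and
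\[
\int_0^\infty e^{\gamma t}\|e^{-tL}(f-\tilde f)\|_\Sigma\,dt\le\eta\|\tilde f\|,\qquad
\|f\|\le\big(\Lambda e^{C\gamma}/\eta\big)^{1/\theta}\|\tilde f\|.
\]
\end{lemma}

\begin{proof}
Assume $\|\tilde f\|=1$, and define
\[
\mathcal Tw=\big(e^{-L}w,\ t\mapsto\chi_\Sigma e^{-tL}w\big)\in L^2(\Omega)\times L^2(0,1;L^2(\Omega)).
\]
For $z=(u_0,a)$ we have $\mathcal T^*z=u(1)$, where $u'+Lu=\chi_\Sigma a(1-t)$ and $u(0)=u_0$. Moreover $M:=\max_t\|u(t)\|\le C\|z\|$.

Let $\delta\in(0,1)$ and $J=(\Lambda/\delta)^{1/\theta}$. If $J\|u(1)\|_U\le M$, then (\ref{hold}) gives $\|u(1)\|_E\le\delta M$. Otherwise $\|u(1)\|_E\le M\le J\|u(1)\|_U$. Hence
\[
|\langle\mathcal T\tilde f,z\rangle|\le\|u(1)\|_E\le C\delta\|z\|+J\|\chi_U\mathcal T^*z\|.
\]
By (\ref{dual}), some $f^0\in L^2(U)$ has $\|f^0\|\le J$ and $\|\mathcal T(f^0-\tilde f)\|\le C\delta$. In particular $\|P(f^0-\tilde f)\|\le Ce^{4\gamma}\delta$.

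By (\ref{spec}), $P\chi_U|_X$ has an inverse of norm at most $e^{C\gamma}$. So there is $f^1\in L^2(U)$ with $Pf^1=P(\tilde f-f^0)$ and $\|f^1\|\le e^{C\gamma}\delta$. Put $f=f^0+f^1$ and $w=f-\tilde f$. Then $Pw=0$ and $\|\mathcal Tw\|\le e^{C\gamma}\delta$. Consequently,
\[
\int_0^\infty e^{\gamma t}\|e^{-tL}w\|_\Sigma\,dt\le\Big(e^\gamma+\int_1^\infty e^{\gamma t-4\gamma(t-1)}dt\Big)\|\mathcal Tw\|\le e^{C\gamma}\delta.
\]
Now choose $\delta=\eta e^{-C\gamma}$.
\end{proof}

\subsection{Construction of the controls and sensors}

\begin{proof}[Proof of Theorem \ref{th3}]
There are four steps.

\medskip
\noindent\emph{Step 1. We choose a small sensor region.}

Let $r=\min\{r_0/2,10^{-5}\}\beta^{-2}$ and $\Theta_\rho=P\chi_{O_\rho}|_X$. Apply (\ref{out}) to $u(t)=e^{-4\gamma}e^{(1-t)L}\varphi$, where $\varphi$ is a unit vector of $X$. This gives $\Theta_r\ge e^{-q}I$ with $q=C\gamma r^{-\sigma}\ge1$. Thus $\ln\det\Theta_\rho$ is nondecreasing for $\rho\in[r,2r]$, with values in $[-Nq,0]$.

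Cut $[r,2r]$ into intervals of length $\varepsilon=r/\lceil2Nq\rceil$. On one of them, say $[\rho,\rho+\varepsilon]$, the determinant grows by a factor of at most $2$. The eigenvalues of $\Theta_\rho^{-1/2}\Theta_{\rho+\varepsilon}\Theta_\rho^{-1/2}$ are all at least $1$, and their product is at most $2$. Hence
\begin{equation}\label{doub}
\Theta_{\rho+\varepsilon}\le2\Theta_\rho.
\end{equation}
Write $O=O_\rho$ and $O'=O_{\rho+\varepsilon}$.

The set $O'$ lies in a slab of width $4r$. Integration in the direction normal to the slab shows that $\|w\|_{O'}^2\le8r\|w\|\|\nabla w\|$ for $w\in H_0^1(\Omega)$. Also $\|\nabla w\|\le\|(L+\gamma_0)^{1/2}w\|$. For $w=e^{-tL/2}Qw_0$ with $\|w_0\|=1$, we have $\|w\|\le e^{-2\gamma t}$ and $\|\nabla w\|^2\le\sup_{\lambda>0}2\lambda e^{-t\lambda}\le1/t$. It follows that
\begin{equation}\label{thin}
\|\Theta_{\rho+\varepsilon}\|\le8r\sqrt{5\gamma}\le\tfrac12,\qquad
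\|\chi_{O'}e^{-tL}Q\chi_{O'}\|\le8r\,t^{-1/2}e^{-2\gamma t}.
\end{equation}

\medskip
\noindent\emph{Step 2. We choose the basis.}

The spectrum of $5\gamma-L$ on $X$ lies in $[\gamma,6\gamma]$. So the operator
\[
\Gamma=\int_0^\infty e^{-t(5\gamma-L)}\Theta_\rho e^{-t(5\gamma-L)}dt\quad\text{on }X
\]
satisfies $e^{-q}(12\gamma)^{-1}I\le\Gamma\le I$ and $\Gamma L+L\Gamma=10\gamma\Gamma-\Theta_\rho$. Choose $e_1,\dots,e_N\in X$ with $\langle\Gamma e_j,e_i\rangle=\delta_{ij}$. Then $\|e_j\|^2\le12\gamma e^q$ and $|x|\le\|\sum_jx_je_j\|$.

Put $\tilde h_i=\chi_Oe_i$. The final sensors will satisfy $Ph_i=P\tilde h_i$, so $\mathbf H_{ij}=\langle\Theta_\rho e_j,e_i\rangle$. This matrix is symmetric and positive semidefinite. Since $\mathbf L_{ij}=\langle\Gamma Le_j,e_i\rangle$, the identity in (ii) holds. Taking its trace gives
\begin{equation}\label{tr}
|\mathbf H|\le\Tr\mathbf H=\sum_{i=1}^N\|e_i\|_O^2=\beta.
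\end{equation}
The matrix $5\gamma I-\mathbf L$ has real eigenvalues, so it is orthogonally similar to a triangular matrix $\mathbf R$. In the Hilbert--Schmidt norm,
\[
\|\mathbf R\|_{HS}\le\|\mathbf R+\mathbf R^\top\|_{HS}=\|\mathbf H\|_{HS}\le\beta.
\]
Thus $|\mathbf L|\le\beta+5\gamma\le2\beta$.

\medskip
\noindent\emph{Step 3. We construct controls which vanish on $O'$.}

Put $\psi_j=(I-\Theta_{\rho+\varepsilon})^{-1}e_j$ and $\tilde f_j=\chi_{\Omega\setminus O'}\psi_j$. Then
\[
P\tilde f_j=e_j,\qquad Q\tilde f_j=-Q\chi_{O'}\psi_j,\qquad\|\tilde f_j\|\le2\|e_j\|.
\]
By (\ref{thin}) and (\ref{doub}),
\[
\|\psi_j\|_{O'}=\|\Theta_{\rho+\varepsilon}^{1/2}\psi_j\|\le2\|\Theta_{\rho+\varepsilon}^{1/2}e_j\|\le3\|e_j\|_O.
\]
Let $\tilde{\mathbf k}(t)_{ij}=\langle e^{-tL}Q\tilde f_j,\tilde h_i\rangle$. By (\ref{thin}), this entry has modulus at most $24rt^{-1/2}e^{-2\gamma t}\|e_i\|_O\|e_j\|_O$. So (\ref{tr}) yields
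\begin{equation}\label{kt}
\int_0^\infty e^{\gamma t}|\tilde{\mathbf k}(t)|\,dt\le24\sqrt\pi\,\beta r\le\frac1{432\beta}.
\end{equation}

\medskip
\noindent\emph{Step 4. We move the controls into $\omega$ and the sensors into $\omega_1$.}

By (\ref{in}), Lemma \ref{l32} applies with $\Sigma=\overline O$, $E=\Omega\setminus O'$ and $U=\omega$. It replaces each $\tilde f_j$ by some $f_j\in L^2(\omega)$ with $Pf_j=e_j$. By (\ref{tr}), the $j$th column of $\tilde{\mathbf k}(t)$ changes by at most $\sqrt\beta\,\|e^{-tL}(f_j-\tilde f_j)\|_O$. Take $\eta=(432\beta^{3/2}\sum_j\|\tilde f_j\|)^{-1}$. Then the total change, in the norm used in (\ref{kt}), is at most $1/(432\beta)$.

Each of $N$, $\beta$, $1/r$, $q$, $1/\varepsilon$ and $\ln(1/\eta)$ is at most $C$ times a power of $\gamma$ whose exponent depends only on $d$. Hence, for some $\kappa=\kappa(d)\ge d+2$,
\[
\|f_j\|\le\big(C\varepsilon^{-d}e^{C\gamma}/\eta\big)^{C\varepsilon^{-\sigma}}\|\tilde f_j\|\le e^{C\gamma^\kappa}.
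\]

If $d\ge2$, then $O\subset\omega_1$, and we take $h_i=\tilde h_i$.

If $d=1$, then $\omega_1$ and $O_{r_0}$ lie in the same component of $\Omega\setminus\overline\omega$. So (\ref{hold}) holds for $\Sigma=\overline\omega$, $E=O_{r_0}$ and $U=\omega_1$, with constants independent of $\gamma$. Lemma \ref{l32} replaces $\tilde h_i$ by $h_i\in L^2(\omega_1)$ with $Ph_i=P\tilde h_i$. The $(i,j)$ entry of the kernel changes by $\langle f_j,e^{-tL}(h_i-\tilde h_i)\rangle$, and $f_j$ is supported in $\omega$. With $\eta=e^{-C\gamma^\kappa}$ and $C$ large, the total change is again at most $1/(432\beta)$. Moreover $\|h_i\|\le e^{C\gamma^\kappa}$, with a larger $C$.

Adding the contributions proves (iii), and the proof is complete.
\end{proof}

\section{Sampled-data output feedback stabilization}

Let $G$ and $D$ be as in Section 2. For any law $F$, Duhamel's formula shows that the solutions of (\ref{loop}) satisfy
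\begin{equation}\label{S}
y(t_n)=S^nE_0y(0),\qquad S=e^{-2TL}+GF=G(D+F),\qquad E_0=e^{-3TL/4}.
\end{equation}
Moreover $\|y(t)\|\le e^{\gamma_0T}\|y(0)\|$ for $t\le t_0$, and
\begin{equation}\label{between}
\|y(t)\|\le e^{2\gamma_0T}(1+T\|F\|)\|y(t_n)\|\qquad(t_n\le t\le t_{n+1}).
\end{equation}
We have $G=E_0G_0=G_0E_0$ with $G_0=\int_{T/2}^Te^{-sL}ds$. So $S$ is $E_0$ times a bounded operator, and $\|S^{n+1}\|$ is at most a constant times $\|S^nE_0\|$. Consequently, if $F$ gives the rate $\gamma$, then the spectral radius of $S$ is at most $e^{-2\gamma T}$.

\subsection{Design of the feedback laws}

Apply Theorem \ref{th2} with $b=\max\{b_0,e^4,10\gamma_0,8K_1+8\}$, and define
\begin{equation}\label{FT}
F_T=-\sum_{k=0}^\infty\Phi_kD\Psi_k^*.
\end{equation}

\begin{theorem}\label{th41}
For every $T>0$, the series (\ref{FT}) converges in norm to a compact feedback law, and
\begin{equation}\label{normFT}
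\|F_T\|\le e^{C(1+1/T)+|\lambda_1|T/4}.
\end{equation}
Every solution of (\ref{loop}) with $F=F_T$ satisfies
\begin{equation}\label{decay}
\|y(t)\|\le e^{C(T+1/T)}\exp\big(-\exp(2^{t/(4T)})\big)\|y(0)\|\qquad(t\ge0).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1. We estimate the terms of the series.}

We have $\|G\|\le\frac T2e^{2\gamma_0T}$ and
\begin{equation}\label{p1}
\|D\|=p(\lambda_1)=\frac{|\lambda_1|e^{|\lambda_1|T/4}}{1-e^{-|\lambda_1|T/2}}\le\Big(|\lambda_1|+\frac2T\Big)e^{|\lambda_1|T/4}.
\end{equation}
Jensen's inequality gives $p(\lambda)\le\frac2Te^{-T\lambda/2}$. For $k\ge1$ we have $\mu_{k-1}^2\ge10\gamma_0$ and $T\mu_{k-1}^2\ge b\mu_k$. Hence
\begin{equation}\label{pk}
e^{2K_1\mu_k}\|D\Pi_k\|\le\frac2Te^{-2\gamma_0T}e^{2K_1\mu_k-T\mu_{k-1}^2/4}\le\frac2Te^{-2\gamma_0T}e^{-2\mu_k}.
\end{equation}
The $k$th term of (\ref{FT}) has finite rank and norm at most $e^{2K_1\mu_k}\|D\Pi_k\|$. Since $\mu_0=b^2/\tau$, convergence and (\ref{normFT}) follow.

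\medskip
\noindent\emph{Step 2. We split $S$ into two triangular parts.}

Since $\sum_k\Pi_kD\Pi_k=D$, we have $S=-(\mathcal R+\mathcal B)$, where $\mathcal R=\sum_k\mathcal R_k$, $\mathcal B=\sum_k\mathcal B_k$ and
\[
\mathcal R_k=G\Pi_kD\widehat\Psi_k^*,\qquad\mathcal B_k=G\widehat\Phi_kD\Psi_k^*.
\]
By (\ref{orth}), $\widehat\Psi_k^*G\Pi_j=0$ for $j\le k$, and $\Psi_k^*G\widehat\Phi_j=G\Pi_k\widehat\Phi_j=0$ for $k\le j$. Together with the last identity in (\ref{orth}), this gives
\begin{equation}\label{tri}
\mathcal R_k\mathcal R_j=0\ \ (j\le k),\qquad\mathcal B_k\mathcal B_j=0\ \ (k\le j),\qquad\mathcal R\mathcal B=0.
\end{equation}
In particular,
\begin{equation}\label{pow}
(-S)^n=\sum_{i=0}^n\mathcal B^i\mathcal R^{n-i}.
\end{equation}

\medskip
\noindent\emph{Step 3. We estimate the powers of $S$.}

Both $\|\mathcal R_k\|$ and $\|\mathcal B_k\|$ are at most $\varepsilon_k=2\|G\|e^{2K_1\mu_k}\|D\Pi_k\|$. By Step 1, $\varepsilon_k\le2e^{-2\mu_k}$ for $k\ge1$, and
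\[
M:=\prod_{k\ge0}(1+\varepsilon_k)\le e^{C(T+1/T)}.
\]
By (\ref{tri}), the indices in a nonzero term of $\mathcal R^i$ strictly increase, and those in a nonzero term of $\mathcal B^i$ strictly decrease. So both powers have norm at most $M$. For $i\ge1$, each such term contains an index $k\ge i-1$, so the norms are also at most $M\sum_{k\ge i-1}\varepsilon_k$.

Let $n\ge3$ and $m=\lceil n/2\rceil-1$. Each term of (\ref{pow}) has an exponent of at least $m+1$. Thus
\[
\|S^n\|\le(n+1)M^2\sum_{k\ge m}\varepsilon_k\le4(2m+3)M^2e^{-2\mu_m}\le M^2e^{-\mu_m}.
\]
For $t\in[t_n,t_{n+1}]$ we have $t/(4T)\le m+2$. Since $b\ge e^4$, this gives $\mu_m\ge\exp(2^{m+2})\ge\exp(2^{t/(4T)})$. Now (\ref{decay}) follows from (\ref{S}) and (\ref{between}) for $t\ge t_3$. For $t\le t_3$ it follows from (\ref{between}) and (\ref{normFT}), because then $2^{t/(4T)}\le4$.
\end{proof}

\begin{remark}
For $F=F_T$, the operator $S$ has spectral radius zero. The spectral radius is upper semicontinuous. Hence, for given $T$ and $\gamma$, every sufficiently long partial sum of (\ref{FT}) gives the rate $\gamma$. These partial sums have finite rank and still obey (\ref{normFT}).
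\end{remark}

We turn to the second law. For $\gamma\ge1+\gamma_0$, take $f_j,h_j$ from Theorem \ref{th3} and define
\begin{equation}
F^\gamma v=-4\sum_{j=1}^N\langle v,h_j\rangle f_j.
\end{equation}
For $0<\gamma<1+\gamma_0$, put $F^\gamma=F^{1+\gamma_0}$.

\begin{theorem}\label{th42}
For every $\gamma>0$, we have $\|F^\gamma\|\le e^{C(1+\gamma)^\kappa}$. If $0<T\le c(1+\gamma)^{-d-2}$, then every solution of (\ref{loop}) with $F=F^\gamma$ satisfies
\[
\|y(t)\|\le e^{C(1+\gamma)^\kappa}e^{-\gamma t}\|y(0)\|\qquad(t\ge0).
\]
\end{theorem}

\begin{proof}
We may assume $\gamma\ge1+\gamma_0$. The norm bound follows from Theorem \ref{th3} (i). Since $\beta^2\le C\gamma^{d+2}$, we can choose $c$ so that $T\beta^2$, and hence $T\gamma$, is below any prescribed absolute constant.

Let $x_n\in\mathbb R^N$ be the coordinate vector of $Py(t_n)$ in the basis $(e_j)$. Put
\[
z_n=(\langle Qy(t_n),h_i\rangle)_i,\qquad v_n=(\langle y(t_n),h_i\rangle)_i=\mathbf Hx_n+z_n.
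\]
Fix $n_0$ and let $x^*=\max_{n\le n_0}e^{2\gamma Tn}|x_n|$. Define $z^*$ and $v^*$ likewise.

\medskip
\noindent\emph{Step 1. We estimate the low frequencies.}

By (\ref{S}),
\[
x_{n+1}=\big(e^{-2T\mathbf L}-4g(\mathbf L)\mathbf H\big)x_n-4g(\mathbf L)z_n.
\]
Theorem \ref{th3} (ii) and Taylor's formula give, with absolute constants,
\[
4g(\mathbf L)=2TI+O(T^2\beta),\qquad e^{-2T\mathbf L}-4g(\mathbf L)\mathbf H=e^{-2T(\mathbf L+\mathbf H)}+O(T^2\beta^2).
\]
The symmetric part of $\mathbf L+\mathbf H$ is $5\gamma I+\mathbf H/2$, so $|e^{-2T(\mathbf L+\mathbf H)}|\le e^{-10\gamma T}$. As $T\beta^2$ is small,
\[
|x_{n+1}|\le e^{-4\gamma T}|x_n|+4T|z_n|.
\]
We may also suppose $e^{2\gamma T}\le2$ and $1-e^{-2\gamma T}\ge\gamma T$. Summation then gives
\begin{equation}\label{xs}
x^*\le|x_0|+\frac{4Te^{2\gamma T}}{1-e^{-2\gamma T}}z^*\le|x_0|+8z^*,\qquad v^*\le\beta|x_0|+9\beta z^*.
\end{equation}

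\medskip
\noindent\emph{Step 2. We estimate the high frequencies.}

Again by (\ref{S}),
\begin{equation}\label{high}
Qy(t_n)=e^{-2nTL}Qy(t_0)-4\sum_{m<n}\sum_{j=1}^N(v_m)_j\int_{5T/4}^{7T/4}e^{-(2(n-1-m)T+s)L}Qf_j\,ds.
\end{equation}
For different $m$, the times $2(n-1-m)T+s$ fill disjoint intervals. Pairing (\ref{high}) with the $h_i$, we find
\[
z^*\le e^{C\gamma^\kappa}\|y(t_0)\|+4e^{2\gamma T}v^*\int_0^\infty e^{\gamma t}|\mathbf k(t)|\,dt\le e^{C\gamma^\kappa}\|y(t_0)\|+\frac{v^*}{18\beta}.
\]
Combine this with (\ref{xs}) and $|x_0|\le\|y(t_0)\|$. We see that $v^*$, $z^*$ and $x^*$ are at most $e^{C\gamma^\kappa}\|y(t_0)\|$, uniformly in $n_0$ and $T$.

Finally, use $\|e^{-tL}Q\|\le e^{-4\gamma t}$ in (\ref{high}), and note that $\|e_j\|\le\|f_j\|$. This gives $\|y(t_n)\|\le e^{C\gamma^\kappa}e^{-2\gamma Tn}\|y(t_0)\|$. The theorem follows from (\ref{between}).
\end{proof}

\begin{corollary}
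The bound (\ref{up}) holds for all $T,\gamma>0$.
\end{corollary}

\begin{proof}
If $T\le c(1+\gamma)^{-d-2}$, use whichever of $F_T$ and $F^\gamma$ has the smaller norm. Otherwise $1/T\le C(1+\gamma^\kappa)$, and $F_T$ suffices.
\end{proof}

\subsection{Estimates on arbitrary feedback laws}

\begin{theorem}\label{th43}
Let $T,\gamma>0$, and let $F$ be a feedback law which gives the rate $\gamma$. Then $\|F\|\ge ce^{|\lambda_1|T/4}$. If $\dist(\omega,\omega_1)>0$, then
\begin{equation}\label{lowF}
\|F\|\ge ce^{|\lambda_1|T/4}\exp\big(c\min\{1/T,\gamma/\ln(e+\gamma)\}\big).
\end{equation}
\end{theorem}

\begin{proof}
We work in the complexified space and write $S_0=e^{-2TL}$.

\medskip
\noindent\emph{Step 1. We prove the first bound.}

Let $\alpha=\min\{|\lambda_1|,\lambda_2-\lambda_1\}$. Consider the disc with center $e^{2T|\lambda_1|}$ and radius $R_0=\frac12e^{2T|\lambda_1|}(1-e^{-2T\alpha})$. It lies outside the unit disc. On its boundary, the resolvent of $S_0$ has norm at most $1/R_0$.

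Suppose $\|GF\|<R_0$. Then the Riesz projection of $S_0+sGF$ for this disc is continuous in $s\in[0,1]$, and so is nonzero at $s=1$. This is impossible, since $S$ has spectral radius less than $1$. By (\ref{p1}) we conclude that
\[
\|F\|\ge R_0/g(\lambda_1)=\tfrac12p(\lambda_1)(1-e^{-2T\alpha})\ge ce^{|\lambda_1|T/4}.
\]

\medskip
\noindent\emph{Step 2. We estimate the trace of $S^n$ for short times.}

From now on $\ell_0=\dist(\omega,\omega_1)>0$. The kernel of $e^{-sL}$ is dominated by $e^{\gamma_0s}$ times the Gaussian heat kernel. Let $E=\{x\in\Omega:\dist(x,\omega)<\ell_0/2\}$, and write
\[
\chi_{\omega_1}e^{-sL}\chi_\omega=(\chi_{\omega_1}e^{-sL/2}\chi_E)(e^{-sL/2}\chi_\omega)+(\chi_{\omega_1}e^{-sL/2})(\chi_{\Omega\setminus E}e^{-sL/2}\chi_\omega).
\]
Estimating the four Hilbert--Schmidt norms, we find $a>0$ such that
\begin{equation}\label{off}
\|\chi_{\omega_1}e^{-sL}\chi_\omega\|_1\le Cs^{-d}e^{-\ell_0^2/(8s)}\le Ce^{-4a/s}\qquad(0<s\le1).
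\end{equation}
Let $t_*\in(0,1)$ be a small constant, independent of $T,\gamma,F$. Suppose that $n\ge1$ satisfies
\begin{equation}\label{short}
t:=2nT\le t_*,\qquad\|F\|\le e^{a/t}.
\end{equation}
Expand $S^n=e^{-tL}+S_1+S_2$, where $S_1$ contains one factor $F$ and $S_2$ contains at least two. The terms with $j$ factors are
\[
S_0^{m_0}GFS_0^{m_1}GF\cdots GFS_0^{m_j},\qquad m_0+\dots+m_j=n-j.
\]
Each $S_0^mG$ with $m<n$ is the integral of $e^{-sL}$ over a subinterval of $(0,t)$ of length $T/2$. These subintervals are disjoint. Hence
\[
\sum_{m<n}\|S_0^mG\|\le C,\qquad\sum_{m<n}\|\chi_{\omega_1}S_0^mG\chi_\omega\|_1\le Ce^{-4a/t}.
\]
Since $F=\chi_\omega F\chi_{\omega_1}$, it follows that
\[
\|S_2\|_1\le C\sum_{j\ge2}\|F\|^j(Ce^{-4a/t})^{j-1}\le Ce^{-2a/t}.
\]
Also $\|S_1\|\le Ce^{a/t}$, and by (\ref{off}),
\[
|\Tr S_1|=n\,|\Tr(F\chi_{\omega_1}S_0^{n-1}G\chi_\omega)|\le Ce^{-3a/t}.
\]
As $\Tr e^{-tL}\ge1$, we get $\Tr S^n\ge1/2$ and $\|S^n\|\le Ce^{a/t}$ when $t_*$ is small.

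Next take $\mu^2=\gamma_0+16a/t^2$. Then
\[
\|Q_\mu e^{-tL/4}\|_1\le e^{-2a/t}\Tr e^{-tL/8}\le Ct^{-d/2}e^{-2a/t}.
\]
The operator $S_1$ is an integral, of total mass at most $1$, of operators $e^{-sL}Fe^{-s'L}$ with $s+s'\ge t/2$. One of $s,s'$ is at least $t/4$. Therefore, for small $t_*$,
\[
\|Q_\mu S^nQ_\mu\|_1\le C(1+e^{a/t})t^{-d/2}e^{-2a/t}+\|S_2\|_1\le\tfrac1{10}.
\]
The operator $S^n-Q_\mu S^nQ_\mu$ has rank at most $Ct^{-d}$.

\medskip
\noindent\emph{Step 3. We show that (\ref{short}) implies $\gamma t\le(d+2)\ln(1/t)$.}

Let $R=t^{-d-2}$, and suppose that $e^{\gamma t}>R$. Then the Fredholm determinant $\det(I-wS^n)$ has no zero in $|w|\le R$. So it has a holomorphic logarithm $\varphi$ there, with $\varphi(0)=0$ and $\varphi'(0)=-\Tr S^n$.

The determinant has modulus at most $\prod_j(1+|w|s_j)$, where the $s_j$ are the singular values of $S^n$; see \cite[Chapter 3]{Si}. By Step 2, all but the first $Ct^{-d}$ of them have sum at most $1/10$. Thus
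\[
\operatorname{Re}\varphi(w)\le Ct^{-d}\ln(1+CRe^{a/t})+R/10\qquad(|w|=R).
\]
Carath\'eodory's inequality $|\varphi'(0)|\le\frac2R\max_{|w|=R}\operatorname{Re}\varphi$ now gives $1/2\le Ct+1/5$. This is false when $t_*$ is small.

\medskip
\noindent\emph{Step 4. We prove (\ref{lowF}).}

Let $\ell=\max\{1/t_*,a^{-1}\ln\|F\|\}$. If $\ell\le1/(2T)$, then $n=\lfloor1/(2T\ell)\rfloor$ satisfies (\ref{short}), with $t\ge1/(2\ell)$. Step 3 then gives $\gamma\le2(d+2)\ell\ln(2\ell)$. So in every case
\[
\ell\ge c\min\{1/T,\gamma/\ln(e+\gamma)\}.
\]
By Step 1, $\|F\|\ge c$, and hence $\|F\|\ge ce^{a\ell}$. This proves (\ref{lowF}) for $T\le1$. For $T\ge1$ the minimum is at most $1$, and Step 1 alone suffices.
\end{proof}

Our last theorem shows that the order of decay in (\ref{decay}) is optimal. Note that $2^{t/(4T)}=2^m$ at the time $t=4mT$.

\begin{theorem}\label{th44}
Suppose that neither $\omega$ nor $\omega_1$ is dense in $\Omega$. For every $T>0$ and every feedback law $F$ there is a constant $C_{T,F}$ such that the solutions of (\ref{loop}) satisfy
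\[
\sup_{\|y(0)\|=1}\|y(4mT)\|\ge\exp\big(-\exp(C_{T,F}2^m)\big)\qquad(m=1,2,\dots).
\]
\end{theorem}

\begin{proof}
In this proof, constants may also depend on $T$ and $F$.

\medskip
\noindent\emph{Step 1. We bound $S^m$ from below on a cone.}

Let $\mu\ge\mu_*$, and let $x\in\mathcal L(\mu)$ be a unit vector. By Lemma \ref{l22}, $Dx\in\mathcal C(2\mu)$ and $\|Dx\|\ge e^{-C\mu^2}$. The function $w=(D+F)x$ agrees with $Dx$ on $\Omega\setminus\overline\omega$, and $\|w\|\le C$. Apply Lemma \ref{l21} with $n=C'\mu^2$, where $C'$ is large. We obtain
\[
\|P_{Kn}w\|\ge e^{-2K\mu-C\mu^2}-Ce^{-n}\ge e^{-n}\max\{1,\|w\|\}.
\]
So $w\in\mathcal L(Kn)$ and $\|w\|\ge e^{-n}$. Since $Sx=Gw$, Lemma \ref{l22} gives
\[
Sx\in\mathcal L(C\mu^2),\qquad\|Sx\|\ge e^{-C\mu^4}.
\]
After $j$ iterations, the parameter $\mu$ has become at most $(C\mu)^{2^j}$. All vectors with $|\langle x,\xi_1\rangle|\ge\|x\|/3$ belong to one fixed cone $\mathcal L(\mu)$. Hence they satisfy
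\begin{equation}\label{fw}
\|S^mx\|\ge\delta_m\|x\|,\qquad\delta_m=\exp(-\exp(C2^m)).
\end{equation}
The same estimate holds for $\widetilde S=G(D+F^*)$, by using $\omega_1$ in place of $\omega$.

\medskip
\noindent\emph{Step 2. We reach this cone after $m$ periods.}

Suppose $|\langle\varphi,\xi_1\rangle|\ge\|\varphi\|/2$. Since $\|G\|=g(\lambda_1)$,
\[
|\langle G\varphi,\xi_1\rangle|\ge\tfrac12\|G\|\|\varphi\|\ge\tfrac12\|G\varphi\|.
\]
We have $\widetilde S^mG=G(S^*)^m=G_0(S^mE_0)^*$. So (\ref{fw}) for $\widetilde S$ gives $\|(S^mE_0)^*\varphi\|\ge c\delta_m\|\varphi\|$. Consequently, every $\varphi\in L^2(\Omega)$ satisfies
\[
|\langle\xi_1,\varphi\rangle|\le\tfrac12\|\varphi\|+C\delta_m^{-1}\|(S^mE_0)^*\varphi\|.
\]
By (\ref{dual}), there is $y_0$ with $\|y_0\|\le C/\delta_m$ such that $x=S^mE_0y_0$ satisfies $\|x-\xi_1\|\le1/2$. Then $\langle x,\xi_1\rangle\ge1/2\ge\|x\|/3$. By (\ref{S}) and (\ref{fw}), the solution starting at $y_0$ obeys
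\[
\|E_0y(4mT)\|=\|y(t_{2m})\|=\|S^mx\|\ge\delta_m/2\ge c\delta_m^2\|y_0\|.
\]
Since $E_0$ is bounded and $y_0\ne0$, the theorem follows.
\end{proof}

\end{document}
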